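# CONTINUOUS FAMILIES OF MULTIPLIERS IN OPTIMAL CONTROL WITH INTERMEDIATE CONDITIONS

Claude

*Autonomous unpublished manuscript*

A control problem with finitely many constraints on the state at free instants is studied. The instants may coincide and change order, and together with the parameters they range over an arbitrary set. The right-hand side is measurable in time, continuously differentiable in the state and parameters, and bounded with these derivatives near the trajectory. The cost and constraint functions are continuous, differentiable at the optimal point, and continuously differentiable in the state values. It is proved that the multipliers of the maximum principle can be chosen continuously in the displaced instants and parameters so that an explicit increment is nonnegative to first order. This implies Ashchepkov's theorem (for conic approximations with continuous remainders) and rejects some processes that pass every first-order test for ordered instants. Conversely, no stronger first-order condition exists for this class of data, provided the multiplier cone is not a linear subspace.

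**1. Statement of the problem.** Let $J=[t_0,t_1]$, let $U$ be a subset of a finite-dimensional space, and let $P$ be an arbitrary subset of $R^l\times J^{m+1}$. Points of $P$ are written $\omega=(w,\theta)$, $\theta=(\theta_0,\dots,\theta_m)$, and $x(\theta)=(x(\theta_0),\dots,x(\theta_m))$. Problem A is

$$
\begin{aligned}
&\Phi_0(x(\theta),\omega)\to\min\\
&\Phi_j(x(\theta),\omega)\le 0,\ \ j=1,\dots,p;\qquad \Phi_j(x(\theta),\omega)=0,\ \ j=p+1,\dots,q\\
&\dot x=f(x,u,w,t),\quad u(t)\in U,\quad t\in J,\qquad \omega\in P
\end{aligned}
$$

Controls are measurable and trajectories are absolutely continuous. For $P=W\times T$ this is the problem of Ashchepkov /1/. No order of the instants $\theta_k$ is assumed.

An admissible process $x(\cdot),u(\cdot),\omega$ is called optimal if, for some $\delta>0$, no admissible process with

$$\max_J|x^*-x|<\delta,\qquad |\omega^*-\omega|<\delta,\qquad \operatorname{mes}\{u^*\ne u\}<\delta$$

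has a smaller cost. Fix an admissible process and put $X=x(\theta)$, $\Phi=(\Phi_0,\dots,\Phi_q)$. We use the following assumptions.

(A1) For $y$ in a fixed tube about $x(t)$, $w^*$ near $w$, $v\in U$ and $t\in J$, the function $f(y,v,w^*,t)$ is measurable in $t$, continuous in the other arguments, and continuously differentiable in $(y,w^*)$. The functions $f,f_x,f_w$ are bounded there.

(A2) The map $\Phi$ is continuous near $(X,\omega)$ in $R^{n(m+1)}\times P$. With fixed matrices $\Phi_{x^k}$ and $\Phi_\omega=(\Phi_w,\Phi_\theta)$ it has there the expansion

$$\Phi(X^*,\omega^*)=\Phi(X,\omega)+\sum_k\Phi_{x^k}(X^*_k-X_k)+\Phi_\omega(\omega^*-\omega)+o(\Delta)$$

where $\Delta=|X^*-X|+|\omega^*-\omega|$.

(A3) The partial derivative of $\Phi$ in $X^*$ exists near $(X,\omega)$ and is continuous at that point.

A prime denotes transposition, and $C$ denotes various constants.

**2. Necessary optimality conditions.** Put

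$$g(t,v)=f(x(t),v,w,t),\qquad h(\psi,t)=\sup_{v\in U}\psi'g(t,v)$$

Let $A(t),B(t)$ be the values of $f_x,f_w$ along the process, and let $Y$ solve $\dot Y=AY$ with $Y(t_0)$ the identity. For $\lambda\in R^{q+1}$ put $L_{x^k}=\Phi_{x^k}'\lambda$, $L_w=\Phi_w'\lambda$, $L_\theta=\Phi_\theta'\lambda$, and

$$\psi(t;\theta^*)=-\sum_{k:\ \theta_k^*\ge t}[Y(\theta_k)Y(t)^{-1}]'L_{x^k},\qquad \psi(t)=\psi(t;\theta)$$

The function $\psi(t)$ solves the adjoint equation $\dot\psi=-A'\psi$, jumps by $L_{x^k}$ at $\theta_k$, and vanishes after the last instant. Jumps at equal instants add up. In $\psi(t;\theta^*)$ the jumps have been carried to the instants $\theta_k^*$.

Let $\Lambda$ be the closed convex cone of all $\lambda$ satisfying

1) $\lambda_j\ge0$ for $0\le j\le p$, and $\lambda_j\Phi_j(X,\omega)=0$ for $1\le j\le p$;

2) $\sum_kY(\theta_k)'L_{x^k}=0$, so that $\psi$ also vanishes before the first instant;

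3) $\psi(t)'\dot x(t)=h(\psi(t),t)$ almost everywhere.

These are the relations of the maximum principle for fixed $\omega$. Let $\Lambda_1$ be the set of unit vectors of $\Lambda$. A displacement of $\omega$ is measured by

$$\Omega(\lambda,\omega^*)=\Big[L_w-\int_JB'\psi\,dt\Big]'(w^*-w)+L_\theta'(\theta^*-\theta)+\int_J\big[h(\psi(t),t)-h(\psi(t;\theta^*),t)\big]dt$$

Finally, let $E$ be the closed unit ball of $R^{q+1}$ and $P_\rho=\{\omega^*\in P:|\omega^*-\omega|\le\rho\}$.

**Theorem 1.** *Let the process be optimal and let (A1), (A2) hold. Then $\Lambda_1$ is nonempty, and there are $\rho_0>0$ and a function $\varepsilon(\rho)\ge0$, tending to zero with $\rho$, with the following properties.*

*(a) For each $\rho\in(0,\rho_0)$ and each continuous map $\varphi:E\to P_\rho$ there is $\lambda\in\Lambda_1$ with*

$$\Omega(\lambda,\varphi(\lambda))\ge-\rho\,\varepsilon(\rho)$$

*(b) If (A3) also holds, then on $Q=\{(\omega^*,\rho):0<\rho<\rho_0,\ \omega^*\in P_\rho\}$ there is a continuous function $\lambda(\omega^*,\rho)\in\Lambda_1$ with*

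$$\Omega(\lambda(\omega^*,\rho),\omega^*)\ge-\rho\,\varepsilon(\rho)$$

**Notes.** 1°. Assertion (b) implies (a), by Brouwer's theorem for the map $\lambda(\varphi(\cdot),\rho)$. Constant maps $\varphi$ give

$$\max_{\lambda\in\Lambda_1}\Omega(\lambda,\omega^*)\ge-o(|\omega^*-\omega|),\qquad\omega^*\in P$$

Examples 3 and 1 below show that neither implication can be reversed.

2°. Suppose that $U$ is bounded, $f$ is jointly continuous for controls in the closure of $U$, and $u$ is piecewise continuous. Then optimality among piecewise-continuous controls suffices.

3°. The last integrand in $\Omega$ vanishes unless $t$ lies between some $\theta_k$ and $\theta_k^*$. Hence

$$|\Omega(\lambda,\omega^*)-\Omega(\mu,\omega^*)|\le C|\lambda-\mu|\,|\omega^*-\omega|\tag{2.1}$$

Also, $\Omega$ is Lipschitz in $\omega^*$, uniformly for $\lambda\in E$.

*Proof of Theorem 1.* Inactive inequalities hold for all nearby processes, so we delete them and give them zero multipliers. The plan is to try to reach a slightly smaller cost by varying the process. The residual of this attempt never vanishes, and for a suitable variation its direction is almost a multiplier.

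*Linearization.* Define

$$y_k=Y(\theta_k)\Big\{Y(\theta_k^*)^{-1}[X_k^*-x(\theta_k^*)]+\int_{\theta_k}^{\theta_k^*}Y^{-1}[\dot x-B(w^*-w)]\,dt\Big\}$$

$$\Phi^1(X^*,\omega^*)=\Phi(X,\omega)+\sum_k\Phi_{x^k}y_k+\Phi_\omega(\omega^*-\omega)$$

The map $\Phi^1$ is affine in $X^*$. Since $y_k=X_k^*-X_k+O(\Delta^2)$, we have $\Phi-\Phi^1=o(\Delta)$. Under (A3), the Lipschitz constant of $\Phi-\Phi^1$ in $X^*$ tends to zero as the neighborhood of $(X,\omega)$ shrinks.

For another process put $\xi=x^*(t_0)-x(t_0)$ and

$$R(t)=f(x^*,u^*,w^*,t)-g(t,u^*)-A(x^*-x)-B(w^*-w)$$

For $X^*=x^*(\theta^*)$, variation of constants gives

$$y_k=Y(\theta_k)\Big\{\xi+\int_{t_0}^{\theta_k^*}Y^{-1}b\,dt-\int_{t_0}^{\theta_k}Y^{-1}[\dot x-B(w^*-w)]\,dt\Big\}\tag{2.2}$$

with $b=g(t,u^*)+R$. For any bounded measurable $b$, let $\ell(\omega^*,\xi,b)$ denote $\sum_k\Phi_{x^k}y_k+\Phi_\omega(\omega^*-\omega)$ with $y_k$ given by (2.2). For every $\lambda$,

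$$
\begin{aligned}
\lambda'\ell={}&\Big[L_w-\int_JB'\psi\,dt\Big]'(w^*-w)+L_\theta'(\theta^*-\theta)\\
&+\xi'\sum_kY(\theta_k)'L_{x^k}+\int_J[\psi(t)'\dot x-\psi(t;\theta^*)'b]\,dt
\end{aligned}\tag{2.3}
$$

In particular, for $\lambda\in\Lambda$,

$$\lambda'\ell=\Omega(\lambda,\omega^*)+\int_J[h(\psi(t;\theta^*),t)-\psi(t;\theta^*)'b]\,dt\tag{2.4}$$

*Variations.* Choose controls $v_1(t),v_2(t),\dots$ such that for each $e\in R^n$ and $\gamma>0$ some $v_a$ satisfies

$$e'Y(t)^{-1}g(t,v_a(t))\ge\sup_{v\in U}e'Y(t)^{-1}g(t,v)-\gamma,\qquad t\in J\tag{2.5}$$

As $g$ is bounded, rational $e,\gamma$ suffice. For these, take at each $t$ the first suitable term of a dense sequence in $U$. In the case of Note 2°, uniform continuity allows piecewise-constant $v_a$.

Write $\zeta=(\omega^*,\rho)$, where $\omega^*\in P_\rho$ and $0<\rho\le1$. For subsets $S,S^*$ of $\{0,\dots,m\}$ put

$$I(S,S^*)=\{t\in J:\ \{k:\theta_k<t\}=S,\ \ \{k:\theta_k^*<t\}=S^*\}$$

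These intervals, some of them empty, partition $J$. Those with $S\ne S^*$ are called shifted. Their total length is at most $(m+1)\rho$. On $I(S,S^*)$ the row $\psi(t;\theta^*)'Y(t)$ is constant and depends only on $\lambda$ and $S^*$.

A variation $V=(\xi,\sigma,\alpha)$ consists of a vector $\xi\in R^n$, a slack vector $\sigma\in R^{q+1}$, and weights $\alpha_a^I\ge0$. Here $\sigma_j\ge0$ for $j\le p$ and $\sigma_j=0$ for $j>p$. The index $I$ runs over the pairs $(S,S^*)$, finitely many weights are nonzero, and $\sum_a\alpha_a^I\le1$. Put

$$b_V(t)=\dot x(t)+\sum_a\alpha_a^I[g(t,v_a(t))-\dot x(t)],\qquad t\in I$$

List in one sequence $V_1=0,V_2,\dots$ the zero variation and all variations of the following two kinds.

(i) For each pair $S\ne S^*$ one prescribed weight equals 1. All other components vanish.

(ii) Only one component is nonzero. It is a coordinate of $\xi$ equal to $\pm\kappa\rho$, or a slack equal to $\kappa\rho$, or a weight on an unshifted interval equal to $\kappa\rho$. Here $\kappa$ is a prescribed positive integer.

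Each $V_i$ is a variation for small $\rho$, and each function

$$c_i(\zeta)=\rho^{-1}[\ell(\omega^*,\xi,b_V)+\sigma]\big|_{V=V_i}$$

is continuous and bounded. With $\operatorname{pr}$ denoting Euclidean projection, define the continuous map $\pi(\mu)=\operatorname{pr}_\Lambda\mu/\max(|\operatorname{pr}_\Lambda\mu|,1/2)$ into $E$.

**Lemma 1.** *Let $\zeta_\nu=(\omega_\nu,\rho_\nu)$ with $\rho_\nu\to0$, and let unit vectors $\mu_\nu$ satisfy $\liminf\mu_\nu'c_i(\zeta_\nu)\ge0$ for every $i$. Then $\pi(\mu_\nu)\in\Lambda_1$ for large $\nu$, and*

$$\liminf\Omega(\pi(\mu_\nu),\omega_\nu)/\rho_\nu\ge0$$

*Proof.* It suffices to treat a subsequence on which $\mu_\nu\to\mu$. Form $L$ and $\psi$ with $\mu$.

For a variation of kind (ii), $c_i=c_1+\kappa d$, where $d(\zeta)$ does not depend on $\kappa$. By (2.3), $\mu_\nu'd(\zeta_\nu)$ converges, in the three respective cases, to a coordinate of $\pm\sum_kY(\theta_k)'L_{x^k}$, to $\mu_j$, or to

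$$-\int_{I_S}\psi'[g(t,v_a)-\dot x]\,dt,\qquad I_S=\{t\in J:\{k:\theta_k<t\}=S\}$$

Since $c_1$ is bounded and $\kappa$ is arbitrary, all these limits are nonnegative. This gives 1) and 2). By (2.5) it also gives $\int_{I_S}[h(\psi,t)-\psi'\dot x]\,dt\le0$, and 3) follows because the integrand is nonnegative. Thus $\mu\in\Lambda_1$, $\pi(\mu_\nu)\to\mu$, and $\pi(\mu_\nu)\in\Lambda_1$ for large $\nu$.

Given $\gamma>0$, use (2.5) to choose a variation $V_i$ of kind (i) for which the integrand in (2.4), with $\lambda=\mu$, is at most $\gamma$ on the shifted intervals. This choice does not depend on $\nu$. On the other intervals the integrand vanishes by 3). Hence

$$\Omega(\mu,\omega_\nu)/\rho_\nu\ge\mu'c_i(\zeta_\nu)-(m+1)\gamma$$

Let $\nu\to\infty$, then $\gamma\to0$, and use (2.1). ∎

*Realization by ordinary controls.* We need a chattering construction whose error is small in the Lipschitz norm with respect to the weights.

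Put $G_a=Y^{-1}[g(t,v_a)-g(t,u)]$. Take nested finite measurable partitions of $J$ such that, on each cell of the $j$-th partition, the functions $t,G_1,\dots,G_j$ oscillate by at most $1/j$. Let $n_j$ be the number of cells. Order the cells of each partition compatibly with refinement. This induces a linear order $\prec$ on $J$. For an interval $I$ of positive length $|I|$ put

$$s_I(t)=|I|^{-1}\operatorname{mes}\{\bar t\in I:\bar t\prec t\},\qquad t\in I$$

For each $j$, this function sends the cells into consecutive segments of $[0,1]$ whose lengths are the relative measures of the cells in $I$. These lengths tend to zero uniformly. So $s_I$ is measurable and uniformly distributed on $[0,1]$.

Call the fractional part of $s_I(t)/\rho$ the phase of $t$. Let $I[\beta_1,\beta_2)$ be the part of $I$ where the phase lies in $[\beta_1,\beta_2)$. Its measure is at most $2(\beta_2-\beta_1)|I|$. Moreover, for $j\ge a$,

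$$\Big|\int_{I[\beta_1,\beta_2)}G_a\,dt-(\beta_2-\beta_1)\int_IG_a\,dt\Big|\le(\beta_2-\beta_1)|I|\Big(\frac3j+\rho n_j\sup|G_a|\Big)\tag{2.6}$$

Indeed, replacing $G_a$ by one of its values on each cell accounts for the term $3/j$. In a segment of length $d$, the points $s$ for which the fractional part of $s/\rho$ lies in $[\beta_1,\beta_2)$ have measure within $\rho(\beta_2-\beta_1)$ of $d(\beta_2-\beta_1)$. This accounts for the other term. For fixed $a$, letting $j\to\infty$ slowly as $\rho\to0$ makes the last factor in (2.6) tend to zero, uniformly in $I$.

Given $V$, put $\beta_a^I=\alpha_1^I+\dots+\alpha_a^I$ and $\beta_0^I=0$. Set $u^*=v_a$ on $I[\beta_{a-1}^I,\beta_a^I)$ for each $I=I(S,S^*)$, and $u^*=u$ elsewhere. In the case of Note 2° take the cells to be intervals in their natural order, so that $u^*$ is piecewise continuous.

Let $Z_N=\{z\in R^N:z_i\ge0,\ \sum z_i=1\}$, with the norm $\|z\|=\sum|z_i|$, and regard $Z_N$ as a face of $Z_{N+1}$. For $V=\sum z_iV_i$ let $x^*$ be the trajectory with control $u^*$, parameter $w^*$ and initial state $x(t_0)+\xi$. Put

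$$F(\zeta,z)=\rho^{-1}[\Phi(x^*(\theta^*),\omega^*)-\Phi(X,\omega)+\sigma]+(\rho,0,\dots,0)$$

**Lemma 2.** *Fix $N$. For small $\rho$ and $z\in Z_N$, the map $F$ is defined, continuous and nowhere zero. The remainder $r=F-\sum z_ic_i$ tends to zero uniformly as $\rho\to0$. Under (A3), so does its Lipschitz constant in $z$.*

*Proof.* Constants may depend on $N$. Mark by a bar the objects belonging to a second point $\bar z$ and the same $\zeta$. By the form of the $V_i$,

$$|\xi-\bar\xi|+\sum_{I,a}|I|\,|\alpha_a^I-\bar\alpha_a^I|\le C\rho\|z-\bar z\|\tag{2.7}$$

The two controls can differ only where the phase lies between some $\beta_a^I$ and $\bar\beta_a^I$. Together with Gronwall's inequality this gives existence of the trajectories and

$$
\begin{aligned}
\operatorname{mes}\{u^*\ne u\}+\max|x^*-x|&\le C\rho\\
\operatorname{mes}\{u^*\ne\bar u\}+\max|x^*-\bar x|&\le C\rho\|z-\bar z\|
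\end{aligned}\tag{2.8}
$$

Along a convergent sequence of points $(\zeta,z)$, the phases converge almost everywhere, and the limit phase almost everywhere differs from the thresholds. So at almost every $t$ the controls eventually equal the limit control. Hence $F$ is continuous. A zero of $F$ would give an admissible process whose cost is smaller by at least $\rho^2$. For small $\rho$ this contradicts optimality, by (2.8).

By (2.2),

$$\rho r=(\Phi-\Phi^1)+\sum_k\Phi_{x^k}Y(\theta_k)\int_{t_0}^{\theta_k^*}Y^{-1}[g(t,u^*)-b_V+R]\,dt+(\rho^2,0,\dots,0)$$

The first term is $o(\rho)$. Under (A3) it has Lipschitz constant $o(\rho)$ in $z$.

Each range of integration is, up to a null set, a union of intervals $I(S,S^*)$. The contribution of $g(t,u^*)-b_V$ vanishes for $V=0$. By (2.6) and (2.7) it has Lipschitz constant $o(\rho)$ in $z$.

It remains to estimate $R$. Let $m_\rho(t)$ be the oscillation of $(f_x,f_w)(\cdot,u(t),\cdot,t)$ on the ball of radius $C\rho$ about $(x(t),w)$. By dominated convergence, $\int m_\rho\,dt\to0$. We have $|R|\le C\rho m_\rho$ where $u^*=u$, and $|R|\le C\rho$ everywhere. Thus $\int|R|\,dt=o(\rho)$. Furthermore,

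$$
|R-\bar R|\le
\begin{cases}
m_\rho|x^*-\bar x|,&u^*=\bar u=u\\
C|x^*-\bar x|,&u^*=\bar u\ne u\\
C\rho,&u^*\ne\bar u
\end{cases}
$$

By (2.8), $\int|R-\bar R|\,dt\le o(\rho)\|z-\bar z\|$. ∎

*Proof of (a).* Let $N=N(\rho)\to\infty$ so slowly that $F$ is defined, continuous and nonzero on $Z_N$, with $|r|\le1/N$. Let $c$ be the matrix with columns $c_1,\dots,c_N$. By Brouwer's theorem the map

$$(\mu,z)\mapsto\big(\operatorname{pr}_E(\mu+F(\zeta,z)),\ \operatorname{pr}_{Z_N}(z-c(\zeta)'\mu)\big),\qquad\zeta=(\varphi(\pi(\mu)),\rho)$$

has a fixed point in $E\times Z_N$. Since $F\ne0$, the first component gives $\mu=F/|F|$. The second gives

$$\mu'c_i\ge\mu'cz=|F|-\mu'r\ge-1/N,\qquad i\le N$$

Lemma 1 applies to these points along any sequences $\rho_\nu\to0$ and $\varphi_\nu$. So $\lambda=\pi(\mu)$ satisfies (a), with $\rho_0$ and $\varepsilon$ independent of $\varphi$. Taking $\varphi\equiv\omega$ shows that $\Lambda_1$ is nonempty.

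*Proof of (b).* We must now choose $z$ continuously in $\zeta$, although the rank of $c(\zeta)$ may change. We use constant local models of this matrix and apply them one after another.

For any $(q+1)\times N$ matrix $M$ there is a Lipschitz map $T_M:R^{q+1}\to Z_N$ with

$$MT_M(y)=\operatorname{pr}_{MZ_N}y$$

To construct it, triangulate the polytope $MZ_N$ without new vertices. Send each vertex to a vertex of $Z_N$ lying over it, extend affinely on the simplices, and compose with the projection.

Choose $\eta(M)\in(0,1/N]$ with $\eta(M)\operatorname{Lip}T_M\le1/2$. Measure matrices by the largest norm of a column, and take a closed ball about zero containing all the matrices $(c_1(\zeta),\dots,c_N(\zeta))$. Cover it by finitely many open balls with centers $M$ and radii $\eta(M)/2$. Call these centers the models of level $N$, and let $\eta_N$ be the least radius.

By Lemma 2 there are numbers $\rho_1>\rho_2>\dots$, tending to zero, with the following property. For $\rho<\rho_{N-1}$, the map $F$ is defined, continuous and nonzero on $Z_N$, and both $|r|$ and its Lipschitz constant are at most $\eta_N$.

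We switch on the variations gradually. For $i\ge2$ take continuous $\chi_i(\rho)\in[0,1]$, equal to 0 for $\rho\ge\rho_i$ and to 1 for $\rho\le\rho_{i+1}$. Define $\hat z_i=\chi_iz_i$ for $i\ge2$ and $\hat z_1=1-\sum_{i\ge2}\hat z_i$. Put

$$\hat F(\zeta,z)=F(\zeta,\hat z),\qquad\hat c_1=c_1,\qquad\hat c_i=c_1+\chi_i(c_i-c_1)$$

The map $z\mapsto\hat z$ does not increase distances. The strips $\rho_{N+1}<\rho<\rho_{N-1}$, $N\ge2$, cover $Q$ if $\rho_0=\rho_1$. In the $N$-th strip, $\hat c_i=c_1$ for $i>N$. Each point of this strip has a relative neighborhood in the strip and a model $M$ of level $N$ such that, throughout the neighborhood,

$$\hat F(\zeta,z)=Mz+e(z),\qquad|e|\le\eta,\quad\operatorname{Lip}e\le\eta,\quad|M_i-\hat c_i|\le\eta\tag{2.9}$$

Here $z\in Z_N$, $\eta=\eta(M)$, and $M_i$ are the columns of $M$. We suppress the argument $\zeta$.

Let $\mu=\hat F(z)/|\hat F(z)|$. Call the least $\gamma\ge0$ such that $\mu'\hat c_i\ge-\gamma$ for all $i$ the *defect* of $z$. Given $z\in Z_N$ and $\tau\in(0,1]$, define a *step of length* $\tau$ from $z$ to $z^+$ by

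$$z^+=(1-\tau)z+\tau\bar z,\qquad\bar z=T_M\big(M\bar z-\tau^{-1}\hat F(z^+)\big)\tag{2.10}$$

The argument of $T_M$ equals $-\tau^{-1}[(1-\tau)Mz+e(z^+)]$, which is $\eta$-Lipschitz in $\bar z$. So (2.10) is a fixed-point equation on $Z_N$ with contraction constant at most $1/2$. Its solution is unique and continuous in $(\zeta,z,\tau)$. Since $\|z^+-z\|\le2\tau$, the step extends continuously to $\tau=0$ by $z^+=z$.

We claim that a step increases the defect by at most $8\eta$, and that after a step of length 1 the defect is at most $4\eta$. Let $\mu^+$ be the direction of $\hat F(z^+)$. By (2.10) and the variational inequality for a projection,

$$(\mu^+)'M_i\ge(\mu^+)'M\bar z,\qquad i\le N$$

Write $\hat F(z^+)=(1-\tau)\hat F(z)+\tau d$. Then

$$d=M\bar z+e(z)+\tau^{-1}[e(z^+)-e(z)],\qquad|d-M\bar z|\le3\eta$$

and therefore

$$(\mu^+)'\hat c_i\ge(\mu^+)'d-4\eta\tag{2.11}$$

If $\tau=1$, then $(\mu^+)'d=|\hat F(z^+)|>0$, which proves the second claim. In general,

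$$\tau(\mu^+-\mu)'d=\big(|\hat F(z^+)|+(1-\tau)|\hat F(z)|\big)(1-\mu'\mu^+)\ge0$$

The vector $d$ is within $4\eta$ of a convex combination of the $\hat c_i$. If $z$ has defect $\gamma$, it follows that $(\mu^+)'d\ge\mu'd\ge-\gamma-4\eta$. With (2.11) this proves the first claim.

The set $Q$ lies in $R^D$, $D=l+m+2$. The neighborhoods in (2.9) admit a subordinate locally finite partition of unity $\{b_j\}$ with at most $D+1$ nonzero terms at each point. One can use the barycentric coordinates of a sufficiently fine triangulation of an open set containing $Q$. Put $\tau_j=\min(1,(D+1)b_j)$, so that at each point some $\tau_j$ equals 1.

Order the indices $j$ so that the levels of their models do not decrease. Start from $z=(1,0,\dots)$ and perform, in this order, the steps of lengths $\tau_j(\zeta)$ with the corresponding models. A step of level $N$ then always starts in $Z_N$. Near each point only finitely many steps act, so the final point $z(\zeta)$ is continuous.

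At each $\zeta$ at most $D+1$ steps act, and one of them has length 1. The final defect is thus at most $8(D+1)/N$, where $N$ is the least index of a strip containing $\zeta$. This bound tends to zero with $\rho$, and for fixed $i$ we have $\hat c_i=c_i$ when $\rho$ is small. Lemma 1 therefore applies to the continuous function

$$\mu(\zeta)=\hat F(\zeta,z(\zeta))/|\hat F(\zeta,z(\zeta))|$$

along every sequence with $\rho\to0$. After $\rho_0$ is decreased, $\lambda=\pi(\mu(\zeta))$ satisfies (b). Theorem 1 is proved. ∎

**3. Discussion of the results.** The main theorem of /1/ assumes a system continuous in time and a piecewise-continuous control that is continuous at the instants $\theta_k$. It describes $W$ and $T$ by convex conic approximations and yields one multiplier satisfying linear inequalities. Theorem 1(a) needs none of these restrictions, and Sect. 4 derives the conclusions of /1/ from it.

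Clarke and Vinter /2/ treated multiprocesses with Lipschitz data and measurable time dependence, using essential values of the Hamiltonian at the free instants. Intermediate constraints were also studied by Arutyunov and Okoulevitch /3/. Dmitruk and Kaganovich /4/ reduced the problem with strictly ordered instants to the classical one, and /5/ carries this method over to a discontinuous running cost. Bettiol and Vinter /6, Ch. 9/ refined the free-time conditions by sub- and super-essential values, and /7/ extends these to sweeping processes.

Each of these results asserts the existence of one multiplier. If coinciding instants may change order, a result admitting degenerate intervals can be applied to each order separately, but the multipliers so obtained are unrelated. The new information in Theorem 1 is that the multipliers for different displacements fit together continuously. Example 1 shows that no first-order theorem for ordered instants can supply this information.

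Theorem 1 does not cover the nonsmooth data of /2,6,7/. Nor do we claim that it implies conditions in terms of limiting normals or subdifferentials. Those require Lipschitz dependence of $\Phi$ on $\omega$, which (A2), (A3) do not provide.

Several ingredients have precedents. The use of Brouwer's theorem for merely differentiable data follows Halkin /8/, and chattering is classical /9/. Multipliers depending on the direction are standard in second-order theory /10/. The topology of pairs consisting of a multiplier and a direction is used for quadratic maps in /11/. The link between robust solvability of equations and extension of maps into spheres, which underlies Example 3, is developed in /12/. Theorem 3 is in the spirit of the converse multiplier rule of Gould and Tolle /13/.

**4. Conditions with a single multiplier.** Adapting /1,14/, call a convex cone $K$ a tent of $P$ at $\omega$ if, for any $d_1,\dots,d_s\in K$, there is a continuous map

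$$\omega(\beta)=\omega+\sum\beta_id_i+o(|\beta|)\in P$$

defined for small $\beta\ge0$.

Continuity is not mentioned in /1/, but it is needed. For $W=\{w\in R^2:w_2\ne0\}\cup\{0\}$, a discontinuous remainder would allow the cone $R^2$. The problem $w_1\to\min$, $w_2=0$ would then have no nonzero multiplier.

**Theorem 2.** *Let the process be optimal, let (A1), (A2) hold, and let $K$ be a tent. Let $\Omega^+(\lambda,d)$ be continuous on $\Lambda_1\times K$ and convex in $d$, and suppose that*

$$\limsup_{\gamma\downarrow0}\gamma^{-1}\Omega(\lambda,\omega+\gamma d)\le\Omega^+(\lambda,d)$$

*Then some $\lambda\in\Lambda_1$ satisfies $\Omega^+(\lambda,d)\ge0$ for all $d\in K$.*

*Proof.* Otherwise finitely many open sets $\{\lambda:\Omega^+(\lambda,d_i)<0\}$ cover $\Lambda_1$. Take a subordinate partition of unity $\beta_i(\lambda)$ and put $d(\lambda)=\sum\beta_i(\lambda)d_i$. By convexity and compactness, $\Omega^+(\lambda,d(\lambda))\le-c<0$ on $\Lambda_1$.

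Extend $\beta$ continuously to $E$ with values in the simplex, and put $\varphi(\lambda)=\omega(\gamma\beta(\lambda))\in P_{C\gamma}$. By Note 3°, the functions $\gamma^{-1}\Omega(\lambda,\omega+\gamma d(\lambda))$ are equicontinuous on $\Lambda_1$. They differ from $\gamma^{-1}\Omega(\lambda,\varphi(\lambda))$ by $o(1)$, uniformly. For small $\gamma$ we get $\Omega(\lambda,\varphi(\lambda))\le-c\gamma/2$ on all of $\Lambda_1$, contrary to Theorem 1(a). ∎

Three choices of $\Omega^+$ give conditions of familiar form. Write $d=(\delta w,\delta\theta)$.

1°. Let $\dot x$ be continuous at the instants $\theta_k$. Taking $b=\dot x$ and $\xi=0$ in (2.2) and (2.4) shows that we may use

$$\Omega^+=\Big[L_w-\int_JB'\psi\,dt\Big]'\delta w+\sum_k[L_{x^k}'\dot x(\theta_k)+L_{\theta_k}]\delta\theta_k$$

With $K$ a product of tents of $W$ and $T$, and with Note 2°, we obtain Theorem 1 of /1/, its maximum condition being understood almost everywhere.

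In the next two cases let $P$ contain $(w,\theta^*)$ for all $\theta^*\in R^{m+1}$ near $\theta$, and take $\delta w=0$.

2°. Let $g$ be continuous in $t$, uniformly in $v$. For each group $\Gamma=\{k:\theta_k=\tau\}$ of coinciding instants and each $S\subset\Gamma$ put

$$H(S)=h\Big(\psi(\tau-)+\sum_{k\in S}L_{x^k},\ \tau\Big)+\sum_{k\in S}L_{\theta_k}$$

Order each group arbitrarily as $k_1,\dots,k_s$, and put $S_i=\{k_1,\dots,k_i\}$, $S_0=\varnothing$. On the tent given by $\delta\theta_{k_1}\le\dots\le\delta\theta_{k_s}$, the directional derivative of $\Omega$ is the sum over the groups of

$$\sum_i[H(S_i)-H(S_{i-1})]\delta\theta_{k_i}$$

Hence each choice of orders has a multiplier with $H(S_i)\le H(\varnothing)=H(\Gamma)$ for all $i$. If $\Lambda_1$ is a single point, this holds for all subsets of $\Gamma$.

3°. Let the instants be distinct, with measurable time dependence. Then

$$\Omega=\sum_k\int_{\theta_k}^{\theta_k^*}H_k\,dt+O(|\theta^*-\theta|^2),\qquad H_k(t)=L_{\theta_k}+h(\psi(\theta_k+),t)-h(\psi(\theta_k-),t)$$

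Let $H_k^-,H_k^+$ be the lower and upper essential limits of $H_k$ at $\theta_k$. The choice $\Omega^+=\sum_k\max(H_k^-\delta\theta_k,H_k^+\delta\theta_k)$ gives one multiplier with $H_k^-\le0\le H_k^+$ for all $k$. This is an essential-value condition of the type in /2/.

**5. Completeness of the conditions.** By the first-order data of a process we mean the process itself, the sets $U,P$, the functions $g,A,B$, the value $\Phi(X,\omega)$ and the matrices in (A2). They determine $\Lambda$ and $\Omega$.

**Theorem 3.** *Let an admissible process satisfy (A1), (A2) and the conclusion of Theorem 1(b). Then there is a Problem A satisfying (A1), (A2), with the same first-order data, in which this process is optimal. If $\Lambda$ is not a linear subspace, in particular if it contains a vector with $\lambda_0>0$, this problem can be chosen to satisfy (A3) as well.*

Thus, when $\Lambda$ is not a subspace, condition (b) holds if and only if the first-order data belong to an optimal process of some problem satisfying (A1)–(A3). In this case it implies every necessary condition for that class which depends only on these data.

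*Proof.* Replace $f(y,v,w^*,t)$ by

$$g(t,v)+A(t)(y-x(t))+B(t)(w^*-w)$$

Then $R=0$. By (2.4), every process of the new system satisfies

$$\lambda'[\Phi^1(x^*(\theta^*),\omega^*)-\Phi(X,\omega)]\ge\Omega(\lambda,\omega^*),\qquad\lambda\in\Lambda\tag{5.1}$$

Choose a continuous $\varepsilon_1$ with $\varepsilon_1(0)=0$ and $\varepsilon_1(\rho)>\varepsilon(\rho)$ for small $\rho>0$. Near $(X,\omega)$ replace $\Phi$ by

$$\tilde\Phi=\Phi^1+\Delta\,\varepsilon_1(\Delta)\,\lambda(\omega^*,\Delta)$$

where the added term is zero for $\Delta=0$. This map satisfies (A2) with the same value and matrices. For small $\Delta>0$ and $\lambda=\lambda(\omega^*,\Delta)$, inequality (5.1) gives

$$\lambda'[\tilde\Phi-\Phi(X,\omega)]>0\tag{5.2}$$

For an admissible process, the terms of (5.2) with $j\ge1$ are nonpositive by 1). So the cost is strictly larger. If $\Delta=0$, the cost is unchanged.

If $\Lambda$ is not a subspace, the bipolar theorem gives a vector $e$ such that $\lambda'e\ge0$ on $\Lambda$ and $\bar\lambda'e>0$ for some $\bar\lambda\in\Lambda$. In this case use instead

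$$\tilde\Phi=\Phi^1+\rho\,\varepsilon_1(\rho)\,\lambda(\omega^*,\rho)+|X^*-X|^2e,\qquad\rho=|\omega^*-\omega|$$

with the middle term zero for $\rho=0$. This map satisfies (A2) and (A3). Inequality (5.2) holds with $\lambda=\lambda(\omega^*,\rho)$ if $\rho>0$, and with $\lambda=\bar\lambda$ if $\rho=0$ and $X^*\ne X$. ∎

In the following examples $J=[-1,1]$, and the process under study has $x\equiv0$, $u\equiv0$, $\omega=0$. In the first two, $\omega$ is free and $s=\theta_1^*-\theta_0^*$.

**Example 1.** Consider

$$x(\theta_0)\to\min;\qquad x(\theta_1)-x(\theta_0)+\gamma\,x(\theta_0)^2=0;\qquad\dot x=u\in[0,1]$$

The first-order data do not depend on $\gamma$. If $\gamma=1$ and the order $\theta_0\le\theta_1$ is imposed, every admissible process has $x(\theta_0)=0$, so the zero process is optimal. The same holds for $\gamma=-1$ and the opposite order. Hence, for every $\gamma$, the zero process passes every valid first-order test applied to either order. It also satisfies Theorem 1 of /1/ for the unordered problem, with $\lambda=(0,1)$.

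Here $\Lambda_1=\{(0,\pm1)\}$ and $\Omega=\min(0,\lambda_1s)$, so even the pointwise condition of Note 1° holds. But a continuous function from the disk $P_\rho$ to $\Lambda_1$ is constant, and neither constant satisfies (b). Assertion (a) also fails, for $\varphi(\lambda)=(0,-\rho\lambda_1)$. Theorem 1 therefore rejects the process, whatever the higher-order terms.

**Example 2.** A constant multiplier does not suffice in Theorem 1(b). Consider

$$w\to\min;\qquad\pm2(\theta_1-\theta_0)+x(\theta_1)-x(\theta_0)-w\le0;\qquad\dot x=u\in[-1,1]$$

Admissible processes have $w^*\ge|s|$, so the zero process is optimal. Here $\Lambda$ is the nonnegative orthant and

$$\Omega=(\lambda_0-\lambda_1-\lambda_2)w^*+2(\lambda_1-\lambda_2)s-(\lambda_1+\lambda_2)|s|$$

This is nonnegative for all $(w^*,s)$ only when $\lambda=0$.

**Example 3.** Assumption (A3) cannot be omitted from (b). Let $G_0:S^3\to S^2$ represent twice the Hopf class. Since $\pi_3(S^2)=\mathbb Z$ and $\pi_4(S^3)=\mathbb Z_2$ /15/, the map $G_0$ is not null-homotopic, but its suspension is. Let $G:R^4\to R^3$ be its positively homogeneous extension of degree one. There is then a continuous map $\Psi:R^4\times R\to R^4\setminus\{0\}$ with $\Psi(a,b)=(G(a),b)$ outside the unit ball.

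Take $\dot x=0$, $x=(b,c)\in R^2$, one fixed instant, and $W=\{(a,G(a)):a\in R^4\}$. Minimize $c$ subject to the four equations $(\Phi_1,\dots,\Phi_4)=0$, where

$$
(\Phi_1,\dots,\Phi_4)=
\begin{cases}
c^2\Psi(a/c^2,b/c^2),&c\ne0\\
(G(a),b),&c=0
\end{cases}
$$

This map is continuous. It differs by $O(c^2)$ from $(G(a),b)$, which is a linear function of $(w,x)$, so (A2) holds. The only admissible point is the origin. The zero process is thus optimal and satisfies (a).

Condition 2) gives $\lambda_0=\lambda_4=0$. Hence $\Lambda_1=S^2$ and $\Omega=(\lambda_1,\lambda_2,\lambda_3)G(a)$. For small $\rho$, a function as in (b) would map the ball $|a|\le\rho/\sqrt2$ continuously into $S^2$ and would nowhere be antipodal to $G_0(a/|a|)$ on the boundary. Then $G_0$ would be null-homotopic, a contradiction.
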